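# Bayes-Optimal Covariance Estimation with Projected Data: Identifying Pilot Schedules and Wishart-Type Priors above a Constant Sample Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the $N\times N$ channel covariances of a fixed number of users from $T$ noisy projections, with $T$ proportional to $N$ and with deterministic, time-varying, non-orthogonal pilots. The covariances follow Wishart laws of proportional rank, or smooth deformations of these laws, with nonzero eigenvalues bounded away from zero and infinity. Consider any bounded pilot schedule that identifies the covariances stably, and let $T/N$ exceed a constant depending on the prior and on the power and conditioning of the schedule. We construct an estimator that does not use the prior, runs in polynomial time for each fixed accuracy, and approaches the minimum mean-square error. It also yields asymptotically optimal channel estimates. For Wishart priors and schedules with convergent moments, we characterize the exact limiting error. The results hold at every ratio $T/N$ for Wishart priors with sufficiently many degrees of freedom, and we give an explicit sufficient condition for finite pilot codebooks.**

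## I. Introduction

Knowledge of the spatial channel covariances allows a Massive MIMO receiver to overcome pilot contamination [2], so the acquisition of these covariances becomes a limiting factor [3]. Decurninge and Guillaud [1] cast this task as covariance estimation from projected data. They proposed to solve it by maximum likelihood, using the pilots already present in the system (see also [4]). Their analysis lets the number $T$ of slots grow at a fixed number $N$ of antennas. For a large array, one would like to know the best achievable accuracy when $T$ is comparable to $N$, and an estimator that achieves it.

With complete observations, an equivariant estimator can only modify the eigenvalues of one sample covariance matrix, and the optimal modification was found by Ledoit and Péché [5]. For random projections, minimax rates [6] and optimal shrinkers in spiked models [7] are known. Exact Bayes risks are known for matrix sensing with dense independent measurements, where the problem again reduces to denoising a single matrix [8].

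Pilot contamination among a few users offers no such reduction. The data consist of several noncommuting sample covariance matrices, each of which mixes several unknown ones, so the eigenvectors of the best estimate have to be found as well. The same difficulty arises for multivariate variance components, where the spectra of moment estimators [9] and shrinkage estimators [10] have been studied. To our knowledge, the optimum over all estimators has not been determined for such models with $T$ proportional to $N$.

In this article we determine this optimum for Wishart-type priors of low or full rank and every stably identifying schedule, once $T/N$ exceeds a constant. No randomness of the pilots is assumed. We show that the posterior mean, an integral over order $N^2$ variables, is asymptotically a noncommutative polynomial in the pilots and observations, of bounded degree for each accuracy. The Bayes problem thereby becomes a linear regression, which can be solved from the data.

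Polynomial estimators were used for one-matrix denoising by Semerjian [11]. The closest method to ours is that of Guionnet and Shlyakhtenko [12] and Jekel [13], who treat strongly log-concave multi-matrix laws by contracting diffusions. Our posterior is not log-concave. We need contraction only toward one point, the true covariance, because the truth is itself a sample from the posterior. We also borrow the Hamiltonian coupling of [14], the comparison of Wick expansions of [15], and the concavity region of the Gaussian likelihood identified in [16].

Section II sets up the model, Section III gives the estimator and the results, and Section IV applies them to the downlink and uplink. Proofs are in the appendices.

## II. Problem Statement

Fix the number $K$ of users and let $M=KN$. Let $\mathcal S$ be the real space of Hermitian matrices $R=\mathrm{diag}(R_1,\dots,R_K)$ with $N\times N$ blocks, and let $\Pi$ erase off-diagonal blocks. We observe $Y=(y_1,\dots,y_T)$, where

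$$y_t=P_t^Hh_t+n_t,\qquad h_t\sim\mathcal{CN}(0,R),\quad n_t\sim\mathcal{CN}(0,I),\tag{1}$$

and all $h_t,n_t$ are independent given $R$. The pilots $P_t\in\mathbb C^{M\times L_t}$ are known and deterministic, with arbitrary lengths and $\|P_t\|^2\le b$. The noise level is absorbed in $P_t$. We let $N\to\infty$ with $T/N\to\alpha\in(0,\infty)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We also set $\langle A,A'\rangle=\mathrm{Re}\,\mathrm{Tr}A^HA'$, $\mathrm{tr}=\mathrm{Tr}/N$ and $|A|=\|A\|_F/\sqrt N$. "With probability tending to one" is abbreviated whp.

Let $B_t=P_tP_t^H$, $x_t=P_ty_t$ and $\mathcal A(X)=\frac1T\sum_t\Pi(B_tXB_t)$. The schedule is *stably identifying* if, for some $\lambda>0$ independent of $N$,

$$\langle\mathcal A(X),X\rangle=\frac1T\sum_{t}\|P_t^HXP_t\|_F^2\ \ge\ \lambda\|X\|_F^2\qquad\text{for all }X\in\mathcal S.\tag{2}$$

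We consider two classes of priors.

* A *Wishart prior*, as used in [1], [17], has $R_k=\frac{\beta_k}{r_k}A_kA_k^H$ with $\beta_k>0$. The $A_k\in\mathbb C^{N\times r_k}$ are independent standard Gaussian matrices, and $r_k/N\to\rho_k\in(0,\infty)\setminus\{1\}$.
* A *regular prior* has density proportional to $\exp(-N\,\mathrm{Tr}\,V(R_1,\dots,R_K))$ with respect to a Wishart prior, where $V$ is a fixed self-adjoint noncommutative polynomial. We require that the nonzero eigenvalues of $R$ lie whp in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$, and that each moment of $\|R\|$ be bounded in $N$.

Wishart priors are regular [18]. The polynomial $V$ need not be convex, and it may make the users dependent. Our benchmark is

$$R^\star=\mathbb E[R\mid Y],\qquad \mathrm{mmse}_N=\mathbb E|R-R^\star|^2 .$$

## III. Covariance estimator based on polynomial statistics

### A. Polynomial statistics

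Let $E_{kl}=e_ke_l^T\otimes I_N$. A *statistic* is a matrix

$$F=\frac1{T^m}\sum_{t_1,\dots,t_m=1}^T\omega_0\,\mathrm{tr}(\omega_1)\cdots\mathrm{tr}(\omega_q),\tag{3}$$

where $\omega_0,\dots,\omega_q$ are words in the letters $E_{kl}$, $B_{t_i}$ and $x_{t_i}x_{t_i}^H$, and each letter $x_{t_i}x_{t_i}^H$ is used at most once in total. An example is $T^{-2}\sum_{s,t}B_tx_sx_s^Hx_tx_t^H$.

Let $\mathcal P$ be the span of the statistics, with coefficients independent of $N$. Enumerate as $F_1,F_2,\ldots\in\mathcal S$ the Hermitian parts of $\Pi(F)$ and $i\Pi(F)$, where $F$ runs over the statistics.

The scalars obtained from (3) with $\omega_0$ omitted and with no letter $x_{t_i}x_{t_i}^H$ are the *moments of the schedule*. They are bounded, so they all converge along a subsequence.

### B. Choosing the coefficients from the data

Algorithm 1 regresses the unknown $R$ on $F_1,\dots,F_D$. It uses leave-one-out estimates of the inner products $\mathrm{tr}(F_uR)$. Here $F^{(s)}$ denotes $F$ computed with $x_s$ replaced by $0$.

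**Algorithm 1** Polynomial estimator of order $D$.

1. Compute $\hat\Psi_{uv}=\mathrm{tr}(F_uF_v)$ for $u,v\le D$.
2. Compute $\hat\psi_u=\frac1T\sum_s\mathrm{tr}\big[\mathcal A^{-1}(F_u^{(s)})\,(x_sx_s^H-B_s)\big]$.
3. Set $\hat a=(\hat\Psi+I/D)^{-1}\hat\psi$ and return $\hat R_D=\sum_{u\le D}\hat a_uF_u$.

For fixed $D$ the cost is polynomial in $N$. The following guarantee needs no prior (Appendix A).

**Proposition 1.** *Assume (2), and let $R$ be deterministic or random, with each moment of $\|R\|$ bounded. For every $\alpha>0$ and every fixed $D$,*

$$\mathbb E|\hat R_D-R|^2\le\min_{a\in\mathbb R^D}\Big\{\mathbb E\Big|\sum_ua_uF_u-R\Big|^2+\frac{\|a\|^2}D\Big\}+O(1/N).$$

### C. Asymptotic optimality

Our main result compares $\hat R_D$ with all estimators, including those that know the prior. It is proved in Appendices B and C.

**Theorem 1.** *Assume (2) and one of the following:*

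*(a) the prior is regular and $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $K,b,\lambda$ and the prior;*

*(b) the prior is Wishart, $\alpha>0$ is arbitrary and $\min_k\rho_k\ge\rho_0$, where $\rho_0$ depends only on $K,b,\lambda$ and the $\beta_k$.*

*Then the following hold.*

*1) The posterior mean is asymptotically polynomial:*
$$\inf_{F\in\mathcal P}\ \limsup_{N\to\infty}\ \mathbb E|F-R^\star|^2=0 .$$

*2) Algorithm 1 is asymptotically Bayes-optimal:*
$$\lim_{D\to\infty}\ \limsup_{N\to\infty}\ \mathbb E|\hat R_D-R^\star|^2=0 .$$

*3) Let $y_0$ be a new observation of the form (1), with any pilot such that $\|P_0\|^2\le b$. Let $\hat R$ be $\hat R_D$ with its eigenvalues clipped to $[0,\kappa_+]$, and let $\hat h=\hat RP_0(P_0^H\hat RP_0+I)^{-1}y_0$. Then*
$$\lim_{D\to\infty}\ \limsup_{N\to\infty}\ \tfrac1N\mathbb E\big\|\hat h-\mathbb E[h_0\mid Y,y_0]\big\|^2=0 .$$

*4) If the prior is Wishart and the moments of the schedule converge, then the limits $\Psi_{uv}=\lim\mathbb E\,\mathrm{tr}(F_uF_v)$ and $\psi_u=\lim\mathbb E\,\mathrm{tr}(F_uR)$ exist, and*
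$$\lim_{N\to\infty}\mathrm{mmse}_N=\sum_{k=1}^K\beta_k^2\Big(1+\frac1{\rho_k}\Big)-\lim_{D\to\infty}\psi_{[D]}^T\,\Psi_{[D]}^{+}\,\psi_{[D]} .\tag{4}$$
*Here $[D]$ denotes restriction to indices at most $D$, and $+$ denotes the pseudo-inverse.*

Each entry of $\Psi$ and $\psi$ is a finite sum given by Wick's formula, and each truncation of (4) is an upper bound on the limit. In particular, the limiting error depends on the pilots only through the moments of the schedule.

The leading term for large $\alpha$ has a simpler form. Let $\Sigma_t=P_t^HRP_t+I$, $\Lambda_t=P_t\Sigma_t^{-1}P_t^H$, and let
$$\mathcal I_R(X)=\frac1T\sum_t\Pi(\Lambda_tX\Lambda_t)$$
be the Fisher information per slot. With $Q_R$ the projector on the range of $R$, let $\mathcal I_R^\circ$ be the compression of $\mathcal I_R$ to the tangent space $\mathcal T_R=\{X\in\mathcal S:Q_R^\perp XQ_R^\perp=0\}$.

**Theorem 2.** *In case (a) of Theorem 1, there is a constant $C$ independent of $\alpha$ such that*
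$$\limsup_{N\to\infty}\Big|\mathrm{mmse}_N-\frac1{NT}\,\mathbb E\,\mathrm{Tr}\,(\mathcal I_R^\circ)^{-1}\Big|\le C\alpha^{-5/4}.$$

The rank-constrained Cramér–Rao expression is of order $1/\alpha$. It is therefore accurate once $T/N$ is large, although the model has order $N^2$ parameters.

### D. Special case of a finite codebook

Suppose that the pilots take a fixed number of values $P^{(j)}$, whose singular values are bounded away from zero and which have full column rank. Codeword $j$ has $L^{(j)}$ columns and is used in $T_j$ slots, with $L^{(j)}/N\to\ell_j$ and $T_j/N\to\alpha_j>0$. In this setting we also allow the indicators $1\{P_{t_i}=P^{(j)}\}$ as letters in (3). Define

$$\vartheta_j=\max\big\{0,\ \alpha_j-2(\sqrt{\alpha_j}-\sqrt{\ell_j})_+^2\big\}.$$

**Theorem 3.** *Suppose that the prior is Wishart and that*
$$\min_k\rho_k>1+\sum_j\vartheta_j .\tag{5}$$
*Then conclusions 1) and 4) of Theorem 1 hold, even if (2) fails. If (2) holds, so do 2) and 3).*

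Condition (5) involves neither the noise level nor the path gains. We have $\vartheta_j=0$ when $\alpha_j\ge(6+4\sqrt2)\ell_j$, and if this holds for every $j$ then any $\rho_k>1$ is allowed. We always have $\vartheta_j\le2\ell_j$, so all sample ratios are allowed when $\min_k\rho_k>1+2\sum_j\ell_j$. Theorems 2 and 3 are proved in Appendix D.

## IV. Massive MIMO channel covariance estimation

### A. Downlink case

Here $K=1$. If the pilots are subsets of a fixed orthonormal basis, $\mathcal A$ multiplies entry $(i,j)$ by the fraction of slots in which both directions are probed. Theorem 1 therefore applies to every deterministic pattern of missing data in which these fractions are at least $\lambda$. If all directions are always probed, the statistics are polynomials in the sample covariance, and Algorithm 1 is an eigenvalue shrinker as in [5].

For rank-one $X$, condition (2) is the analogue of the excitation hypothesis of [1, Thm. 1]. The rank-one condition alone does not give identifiability. At fixed $N$, probing the basis vectors one at a time satisfies it, yet the law of the data then depends only on the diagonal of $R$.

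### B. Uplink case

Let user $k$ send the sequence $p_{k,t}$ in slot $t$. Then $P_t^H=[p_{1,t},\dots,p_{K,t}]\otimes I_N$, and (2) reduces to the $K\times K$ condition

$$\Big(\frac1T\sum_t|p_{k,t}^Hp_{l,t}|^2\Big)_{k,l}\succeq\lambda I_K .$$

No user needs a dedicated pilot. The moments of the schedule converge whenever the empirical law of the Gram matrices $(p_{k,t}^Hp_{l,t})_{k,l}$ converges. Theorem 3 also covers a fixed allocation with pilot reuse, where the covariances are not identifiable.

The gain over post-processing a user's moment estimate can be arbitrarily large. Take two Wishart users with $\rho_1+\rho_2<1$ and pilots of length one. User 1 transmits alone in a fraction $\epsilon\le\frac12$ of the slots, and both users transmit in the others, with power $s\ge1/\epsilon$.

The unbiased moment estimate of $R_1$ uses only the first kind of slot. By Theorem 2 with $K=1$, any function of these slots has limiting error at least $\beta_1^2/(2\epsilon\alpha)$ for large $\alpha$.

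Now use all slots, and let $Q_k$ project on the range of $R_k$. Whp, for all $X\in\mathcal T_R$,
$$\langle\mathcal I_R(X),X\rangle\ge c\big(\|Q_1^\perp X_1Q_1\|_F^2+\|X_1+X_2\|_F^2\big)\ge c'\|X\|_F^2 .$$
The second inequality holds because $Q_2^\perp X_1Q_2^\perp=Q_2^\perp(X_1+X_2)Q_2^\perp$ and the angles between the two ranges are bounded below. By Theorem 2, the optimal error is at most $C/\alpha$ for large $\alpha$, with $C$ independent of $\epsilon$ and $s$. Algorithm 1 thus gains a factor of order $1/\epsilon$.

## V. Conclusion

For regular priors and stably identifying pilots, above a constant sample ratio, optimal acquisition of covariances and channels reduces to a regression on polynomial statistics. The constants $\alpha_0$ and $\rho_0$ are not explicit, and we give no useful bound on the order $D$ required for a given accuracy. We do not know whether the conclusions persist for low-rank priors at small $T/N$.

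## Appendix A
## Gaussian estimates and proof of Proposition 1

Let $w_t=P_t\Sigma_t^{-1}y_t=x_t-\Lambda_tRx_t$ and $W=T^{-1/2}[w_1,\dots,w_T]$, viewed as functions of $R\succeq0$. The gradient of the negative log-likelihood is $T\,G(R)$, where

$$G(R)=\frac1T\sum_t\Pi(\Lambda_t-w_tw_t^H).$$

At the true $R$, we have $w_t\sim\mathcal{CN}(0,\Lambda_t)$. Define

$$\mathcal H(X)=\frac1T\sum_t\Lambda_tX(w_tw_t^H-\Lambda_t),\qquad \tilde R=\mathcal A^{-1}\Big(\frac1T\sum_t\Pi(x_tx_t^H-B_t)\Big).$$

Let $\Gamma_0,\Gamma_1,\dots$ be $M\times M$ Hermitian matrices with density proportional to $e^{-N\|\Gamma\|_F^2/2}$, independent of each other and of everything else. Let $\mathcal P_0$ be the span of the expressions (3) with $q=0$ in which the $\Gamma_n$ are allowed as additional letters. It is closed under products and adjoints.

**Lemma 1.** *Suppose that each moment of $\|R\|$ is bounded. For (ii) and (iii), suppose also that $\|R\|\le\kappa_+$ whp.*

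*(i) For $F\in\mathcal P\cup\mathcal P_0$, $\mathbb E|F|^4=O(1)$ and $\max_s\mathbb E|F-F^{(s)}|^2=O(1/N)$.*

*(ii) Every $F\in\mathcal P_0$ is whp bounded in spectral norm. At the true $R$, $\|W\|$ has bounded moments, and $\|W\|^2\le C(1+1/\alpha)$ whp.*

*(iii) If (2) holds and $\alpha\ge1$, then whp $\|G(R)\|$, $\|\tilde R-R\|$ and the Frobenius operator norm of $\mathcal H$ are at most $\delta:=C_0/\sqrt\alpha$.*

*The constants $C$ and $C_0$ depend only on $K,b,\kappa_+$ and, for $C_0$, on $\lambda$.*

*Proof:* Condition on $R$, and write $x_t$ or $w_t$ as a bounded matrix times $z_t\sim\mathcal{CN}(0,I_M)$. Consider a product of traces of words in the $z_tz_t^H$, the $\Gamma_n$ and deterministic contractions. By Wick's formula, its expectation is a sum over pairings, each contributing a nonnegative weight times a product of traces of contractions. Each such trace has modulus at most $M$. Hence *the modulus of the expectation is at most its value with all contractions replaced by $I$*. The same holds with $z_tz_t^H-I$ in place of $z_tz_t^H$, since centering only removes self-pairings.

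Let $S_0=\frac1T\sum_t z_tz_t^H$. For $p=O(\log N)$, standard Gaussian bounds [19] show that the $L^p$ norms of $\|\Gamma_n\|$ and $\|S_0\|$ are at most $C$ and $C(1+1/\alpha)$ respectively. That of $\|S_0-I\|$ is at most $C/\sqrt\alpha$ if $\alpha\ge1$.

The comparison bounds $\mathbb E|F|^4$ by moments of $\|R\|$, $\|S_0\|$ and $\|\Gamma_n\|$. In $F-F^{(s)}$, some index equals $s$. The dominating sum has nonnegative terms and is symmetric in the slots, so fixing one index divides it by $T$. This proves (i).

For (ii), apply the comparison to $\mathrm{Tr}(FF^H)^p$ and $\mathrm{Tr}(WW^H)^p$ with $p=\lceil\log N\rceil$, take $p$-th roots and use Markov's inequality. The centered comparison bounds $G(R)$ in the same way.

The operator $\mathcal H$ is the Hermitian matrix $\frac1T\sum_t\Lambda_t\otimes(w_tw_t^H-\Lambda_t)^T$. Bounding the trace over the first tensor factor gives
$$\mathbb E[\mathrm{Tr}\,\mathcal H^{2p}\mid R]\le b^{4p}M\,\mathbb E\,\mathrm{Tr}(S_0-I)^{2p},$$
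and the same choice of $p$ applies.

Finally, for a unit vector $u$ we have $u^H(\tilde R-R)u=\frac1T\sum_t(x_t^HUx_t-\mathbb E[x_t^HUx_t\mid R])$, where $U=\mathcal A^{-1}\Pi(uu^H)$ satisfies $\|U\|_F\le1/\lambda$. By the Hanson–Wright inequality [19], this exceeds $\eta$ in modulus with probability at most $2e^{-cT\min(\eta,\eta^2)}$. A union bound over a $\frac14$-net of size $9^{2M}$ completes (iii). ■

*Proof of Proposition 1:* Condition the $s$-th term of $\hat\psi_u$ on $R$ and on the other observations. Its mean is $\mathrm{tr}[\mathcal A^{-1}(F_u^{(s)})B_sRB_s]$, and its variance is at most $C(1+\|R\|)^2|F_u^{(s)}|^2/N$. If $F_u^{(s)}$ is replaced by $F_u$, these means average to $\mathrm{tr}(F_uR)$. Lemma 1(i) holds conditionally on $R$ with constants polynomial in $\|R\|$, so $\mathbb E(\hat\psi_u-\mathrm{tr}F_uR)^2=O(1/N)$.

The quadratic function $a\mapsto|\sum a_uF_u-R|^2+\|a\|^2/D$ exceeds its minimum at $\hat a$ by at most $D\sum_u(\hat\psi_u-\mathrm{tr}F_uR)^2$. Take expectations. ■

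## Appendix B
## A criterion for polynomial approximation

From now on the prior is regular. Call a sequence of random matrices $F$ *tame* if $\|F\|$ is whp bounded by a constant and, for each $\eta>0$, some $p\in\mathcal P_0$ satisfies $|F-p|\le\eta$ whp.

Let $\mathrm{clip}$ truncate the eigenvalues of a Hermitian matrix to $[-1,1]$. It is the Euclidean projection on the unit ball of the spectral norm.

**Lemma 2.** *Tameness is preserved by sums, adjoints, products and continuous functions of Hermitian matrices. Under (2) and $\alpha\ge1$, $\tilde R$ is tame. If $R'\in\mathcal S$ is tame and positive semidefinite, then $\mathrm{clip}(\gamma G(R'))$ is tame for every constant $\gamma$.*

*Proof:* For products, use
$$|FF'-pp'|\le|F-p|\,\|F'\|+\|p\|\,|F'-p'|,\tag{6}$$
choosing $p'$ after $p$ and applying Lemma 1(ii). Continuous functions follow by polynomial approximation. The matrix $\tilde R$ is bounded by Lemma 1(iii). It is tame because $\mathcal A$ preserves $\mathcal P_0$ and the Neumann series for $\mathcal A^{-1}$ converges in $|\cdot|$.

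For the last claim, approximate $(1+z)^{-1}$ uniformly by a polynomial $f$ on a large interval $[0,C]$. Then $f(B_tR')B_t$ approximates $\Lambda_t(R')$ in spectral norm, uniformly in $t$. Since (6) is also uniform in $t$, the matrix $\frac1T\sum_t\Lambda_t(R')$ is tame. Moreover, $W(R')$ is approximated in $|\cdot|$ by combinations of the matrices $T^{-1/2}[(B_tR')^nx_t]_t$.

Call $U=T^{-1/2}[u_t]_t$ polynomial if $u_t$ is a fixed combination of words in $B_t$ and elements of $\mathcal P_0$, applied to $x_t$. Then $UU^H\in\mathcal P_0$, so $\|U\|$ is whp bounded. Approximability by such matrices is preserved when column $t$ is multiplied by $B_t$. It is also preserved under multiplication by $R'$, because
$$|R'U'-pU|\le\|R'\|\,|U'-U|+|R'-p|\,\|U\|.$$
Hence $W=W(R')$ is approximable by polynomial $U$.

Since $\|WW^H-UU^H\|_*\le N(|W|+|U|)\,|W-U|$, there is a Hermitian $p\in\mathcal P_0$ with $\|\gamma G(R')-p\|_*\le\eta N$ whp. Now $\mathrm{clip}(p)$ is tame, and for all Hermitian $A,A'$,
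$$\|\mathrm{clip}A-\mathrm{clip}A'\|_F^2\le\langle\mathrm{clip}A-\mathrm{clip}A',A-A'\rangle\le2\|A-A'\|_* .\qquad■$$

Suppose now that, outside an event of vanishing probability determined by $Y$, we are given the following objects, which depend only on $Y$:

* a subspace $\mathcal T\subset\mathcal S$ and a compact convex set $\mathcal C\subset\mathcal T$;
* maps $\Phi:\mathcal C\to\mathcal S$ and $\xi:\mathcal C\to\mathcal T$.

We assume, uniformly in $Y$ and $N$, that $\mathcal C$ and its images under both maps are bounded in spectral norm, and that $\Phi$ is Lipschitz in Frobenius norm. Let $\theta$ be the orthogonal projection of $R$ on $\mathcal T$. We assume that $R=\Phi(\theta)$ when $\theta\in\mathcal C$, and that the posterior of $\theta$ has a smooth density proportional to $e^{-N\mathcal U}$ near $\mathcal C$.

**Lemma 3.** *Conclusion 1) of Theorem 1 holds if there are constants $c,\mu,\nu>0$ such that:*

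*(H1) whp, $\theta$ is at Frobenius distance at least $c$ from $\mathcal T\setminus\mathcal C$;*

*(H2) $\mathbb E\big[|\nabla\mathcal U(\theta)-\xi(\theta)|^2\,1\{\theta\in\mathcal C\}\big]\to0$;*

*(H3) whp, for all $\theta'\in\mathcal C$, with $\Delta=\theta'-\theta$,*
$$\langle\xi(\theta')-\xi(\theta),\Delta\rangle\ge\mu\|\Delta\|_F^2,\qquad\|\xi(\theta')-\xi(\theta)\|_F\le\nu\|\Delta\|_F;$$

*(H4) $\Phi$, $\xi$ and the projections on $\mathcal T$ and $\mathcal C$ preserve tameness.*

*Proof:* **Localization.** By mollifying a function of the distance to $\mathcal T\setminus\mathcal C$, choose a smooth $\chi:\mathcal T\to[0,1]$ supported inside $\mathcal C$, equal to $1$ at the points described in (H1), with $\|\nabla\chi\|_F\le3/c$. Then $\zeta=\mathbb E[\chi^2(\theta)\mid Y]\to1$ in probability, and we discard the data with $\zeta<\frac12$.

Let $\pi$ be the posterior multiplied by $\chi^2/\zeta$. Its potential is $\mathcal U_\chi=\mathcal U-\frac2N\log\chi$. Under $\pi$, the law of $(Y,\theta)$ has bounded density with respect to the true law, and the total variation distance between them tends to zero. Therefore (H3) holds under $\pi$, and
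$$\mathbb E\big|\mathbb E_\pi[\Phi(\theta)\mid Y]-R^\star\big|^2\to0,\qquad\mathbb E_\pi|\nabla\mathcal U_\chi-\xi|^2\to0 .\tag{7}$$
The second limit uses (H2) and $\mathbb E_\pi\|\nabla\log\chi\|_F^2\le18/c^2$.

**A stationary chain.** Draw $\theta_0\sim\pi$, and let $v_n$ be the projection of $\Gamma_n$ on $\mathcal T$. Define $\theta_{n+1}$ as the position at time $\tau$ of the solution of $\ddot\theta=-\nabla\mathcal U_\chi(\theta)$ started at $(\theta_n,v_n)$. The solution exists for all times, since energy is conserved and $\mathcal U_\chi$ diverges at the boundary of $\{\chi>0\}$.

By Liouville's theorem, the joint law of position and velocity given $Y$ is stationary. Thus $\theta_n\sim\pi$, and along each trajectory $\mathbb E|\theta(s)-\theta(0)|^2\le Ks^2$. Integrating the equation twice, and using (7) and (H3) at $\theta_n$, gives
$$\theta_{n+1}=\theta_n+\tau v_n-\tfrac{\tau^2}2\xi(\theta_n)+\varepsilon_n,\qquad(\mathbb E|\varepsilon_n|^2)^{1/2}\le\nu\sqrt K\tau^3+o(1).$$

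**A tame chain.** Set $\theta'_0=\mathrm{proj}_{\mathcal C}(0)$ and
$$\theta'_{n+1}=\mathrm{proj}_{\mathcal C}\big(\theta'_n+\tau v_n-\tfrac{\tau^2}2\xi(\theta'_n)\big).$$
Every $\theta'_n$ is tame by (H4). Let $d_n^2=\mathbb E|\theta_n-\theta_n'|^2$ and take $\tau^2\le2\mu/\nu^2$. The projection is nonexpansive and fixes $\theta_{n+1}$, so (H3) at $\theta_n$ yields
$$d_{n+1}\le(1-\mu\tau^2/4)\,d_n+\nu\sqrt K\tau^3+o(1).$$
Hence $\limsup_Nd_n$ is arbitrarily small if we choose first $\tau$ small and then $n$ large.

**Removing the auxiliary matrices.** Approximate $\Phi(\theta_n')$ by some $p\in\mathcal P_0$. By Lemma 1(i), the approximation also holds in mean square. By (7) and Jensen's inequality, $\mathbb E[p\mid Y]$ is then arbitrarily close to $R^\star$ in limiting mean square.

Integrate out the $\Gamma_n$ by Wick's formula. Each pairing produces a statistic (3) multiplied by $N^{-2g}$, where $g\ge0$ is its genus. The terms with $g\ge1$ vanish by Lemma 1(i), and the others form an element of $\mathcal P$. ■

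## Appendix C
## Proof of Theorem 1

We use one more property of clipping. If $A,A'$ are Hermitian, $\|A\|\le\frac12$ and $A'-A=Z_1+Z_2$, then
$$\|\mathrm{clip}A'-A\|_F^2+\|A'-\mathrm{clip}A'\|_*\le\|Z_1\|_F^2+3\|Z_2\|_* .\tag{8}$$
Indeed, let $U=\mathrm{clip}A'-A$ and $Z=A'-\mathrm{clip}A'$. Since $\langle Z,\mathrm{clip}A'\rangle=\|Z\|_*$,
$$\|U\|_F^2+\tfrac12\|Z\|_*\le\langle A'-A,U\rangle\le\|Z_1\|_F\|U\|_F+\tfrac32\|Z_2\|_*,$$
which implies (8).

**Case (a): coordinates.** Here constants do not depend on $\alpha$, and $\alpha$ is large enough that $\delta$ in Lemma 1 is small. Let $Q$ be the spectral projector of $\tilde R$ on $[\kappa_-/2,\infty)$. Whp, the spectrum of $\tilde R$ is within $\delta$ of $\{0\}\cup[\kappa_-,\kappa_+]$ and block $k$ of $Q$ has rank $\min(r_k,N)$. We restrict to such data. The projector $Q$ is tame by Lemma 2.

Use subscripts $1,2$ for blocks relative to $Q,Q^\perp$, and set
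$$\mathcal T=\{\theta\in\mathcal S:\theta_{22}=0\},\qquad\mathcal C=\{\theta\in\mathcal T:\|\theta_{11}-\tilde R_{11}\|\le2\delta,\ \|\theta_{21}\|\le2\delta\},$$
$$\Phi(\theta)=\theta+\theta_{21}\theta_{11}^{-1}\theta_{12}.$$
The bound $\|\tilde R-R\|\le\delta$ gives (H1). Also $R=\Phi(\theta)$, because $R$ and $Q$ have the same rank. The projection on $\mathcal C$ clips the singular values of $\theta_{11}-\tilde R_{11}$ and of $\theta_{21}$, so it preserves tameness.

In these coordinates, the Wishart density of user $k$ is proportional to
$$\det(\theta_{11}^{(k)})^{r_k-N}\exp\big(-\tfrac{r_k}{\beta_k}\mathrm{Tr}\,\Phi(\theta)_k\big).$$
For $r_k>N$ this is the usual density. For $r_k<N$, the matrix $\theta_{11}^{(k)}$ is a square Wishart matrix, and given it, $\theta_{21}^{(k)}$ has $N-r_k$ independent Gaussian rows with covariance proportional to $\theta_{11}^{(k)}$. This gives the same formula.

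Write $J_\theta$ for the differential of $\Phi$. It follows that
$$\nabla\mathcal U(\theta)=\tfrac TNJ_\theta^*G(\Phi(\theta))+g_N(\theta),$$
where the prior term $g_N$ is a polynomial in $\theta,\theta_{11}^{-1},Q,E_{kl}$ with convergent coefficients. Its limit $g$ is $C$-Lipschitz on $\mathcal C$. Define
$$\xi(\theta)=\alpha J_\theta^*\,\mathrm{clip}\,G(\Phi(\theta))+g(\theta).$$
Then (H2) follows from Lemma 1, and (H4) from Lemma 2.

**Case (a): condition (H3).** Let $\theta$ be the true parameter, on the events of Lemma 1. For any $\theta'\in\mathcal C$, put $\Delta=\theta'-\theta$ and $X=\Phi(\theta')-R$. Primes denote evaluation at $\theta'$.

With $H=\theta_{21}\theta_{11}^{-1}$, which has norm at most $C\delta$ on $\mathcal C$, we have
$$J_\theta\Delta=\Delta+\Delta_{21}H^H+H\Delta_{12}-H\Delta_{11}H^H .$$
Consequently,
$$\|X\|+\|J'\Delta\|\le C\delta,\qquad\|X-\Delta\|_F+\|J'\Delta-\Delta\|_F+\|(J'-J)^*G\|_F\le C\delta\|\Delta\|_F,\tag{9}$$
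where the last term uses $\|G\|\le\delta$.

The resolvent identity gives $\Lambda_t'=\Lambda_t-\Lambda_t'X\Lambda_t$ and $w_t'=w_t-\Lambda_t'Xw_t$. Hence
$$G'-G=\frac1T\sum_t\Pi\big(-\Lambda_t'X\Lambda_t+\Lambda_t'Xw_tw_t^H+w_tw_t^HX\Lambda_t'\big)+Z_2,\tag{10}$$
where $Z_2=-\frac1T\sum_t\Pi(\Lambda_t'Xw_tw_t^HX\Lambda_t')$ satisfies $\|Z_2\|_*\le b^2\|W\|^2\|X\|_F^2$.

Replace $\Lambda'_t$ by $\Lambda_t$ in the displayed sum. The error is at most $C\delta\|X\|_F$ in Frobenius norm, because
$$\Big\|\frac1T\sum_t\Lambda_t'X\Lambda_tXw_tw_t^H\Big\|_F\le b^2\|X\|\,\|XW\|_F\,\|W\| .$$
Next replace $w_tw_t^H$ by $\Lambda_t$, using the bound on $\mathcal H$. We obtain
$$G'-G=\mathcal I_R(X)+Z_1+Z_2,\qquad\|Z_1\|_F\le C\delta\|X\|_F,\quad\|Z_2\|_*\le C\|X\|_F^2 .\tag{11}$$

By (8), $\|\mathrm{clip}\,G'-G\|_F\le C\|X\|_F$, which gives the second inequality of (H3). Also by (8), decomposition (11) remains valid with $\mathrm{clip}\,G'$ in place of $G'$ and a different $Z_2$.

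Since $\Lambda_t\succeq B_t/(1+b\kappa_+)$, condition (2) gives $\langle\mathcal I_R(X),X\rangle\ge c\|X\|_F^2$. By (9), $|\langle Z_2,J'\Delta\rangle|\le C\delta\|X\|_F^2$. Combining these bounds with (9),
$$\langle\xi(\theta')-\xi(\theta),\Delta\rangle\ge\big(\alpha(c-C\delta)-C\big)\|\Delta\|_F^2 .$$
The coefficient is positive for $\alpha\ge\alpha_0$. Lemma 3 now gives conclusion 1).

**Case (b).** If all $\rho_k\ge4$, we can choose $\kappa_\pm$ depending only on the $\beta_k$. Moreover $Q=I$ and
$$g(R)_k=\rho_kI/\beta_k-(\rho_k-1)R_k^{-1}.$$
This map is strongly monotone, with constant $c(\min_k\rho_k-1)$, on $\mathcal C_0=\{R\in\mathcal S:\kappa_-I/2\preceq R\preceq2\kappa_+I\}$. The preceding argument therefore gives an $\alpha_0$ independent of the $\rho_k$.

For $\alpha<\alpha_0$, take $\mathcal T=\mathcal S$, $\mathcal C=\mathcal C_0$ and $\Phi=\mathrm{id}$. Whp $\alpha\|W\|^2\le C$, so $\alpha\|G(R)\|\le\gamma/2$ for a constant $\gamma$. Set $\xi=\gamma\,\mathrm{clip}(\alpha G/\gamma)+g$. By (10) and (8), the first term of $\xi$ changes by at most $C\|X\|_F$ between the true $R$ and $R+X$, with $C$ independent of $\alpha$ and of the $\rho_k$. Thus (H3) holds when $\min_k\rho_k\ge\rho_0$. The other conditions hold as before.

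**Conclusion 2).** This follows from 1), Proposition 1 and the identity $\mathbb E|F-R|^2=\mathrm{mmse}_N+\mathbb E|F-R^\star|^2$, valid for every estimator $F$.

**Conclusion 3).** Split $n_0=n'+n''$ into independent $\mathcal{CN}(0,I/2)$ vectors, and let $\bar R=\mathbb E[R\mid Y,y_0-n'']$. The additional observation changes $\nabla\mathcal U$ on $\mathcal C$ by a matrix whose Frobenius norm is bounded in $L^2$. Hence (H1)–(H4) hold for the new posterior with the same $\xi$, and the same polynomials approximate $\bar R$ and $R^\star$. By 2), $\lim_D\limsup_N\mathbb E|\bar R-\hat R|^2=0$.

Given $(R,Y)$, the Gaussian vector $h_0-2RP_0n''$ is uncorrelated with $y_0$, hence independent of it. Also, $n''$ is independent of $(R,Y,y_0-n'')$. Therefore $h^\star=\mathbb E[h_0\mid Y,y_0]$ satisfies
$$h^\star=2\,\mathbb E[\bar RP_0n''\mid Y,y_0].$$
By symmetry, $2\mathbb E[n''\mid Y,y_0]=y_0-P_0^Hh^\star$. Together with $(I+\hat RB_0)\hat h=\hat RP_0y_0$, this gives
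$$(I+\hat RB_0)(h^\star-\hat h)=2\,\mathbb E[(\bar R-\hat R)P_0n''\mid Y,y_0].$$
The right side has mean square at most $2bN\,\mathbb E|\bar R-\hat R|^2$, and $\|(I+\hat RB_0)^{-1}\|\le1+b\kappa_+$. This proves 3).

**Conclusion 4).** Apply Wick's formula to the $x_t$, whose conditional covariance is $B_tRB_t+B_t$, and then to the columns of the $A_k$. This expresses $\mathbb E\,\mathrm{tr}(F_uF_v)$ and $\mathbb E\,\mathrm{tr}(F_uR)$ as fixed finite combinations of moments of the schedule, multiplied by Laurent monomials in $N,T,r_k$.

Each monomial is bounded. Indeed, replacing all deterministic letters by $I$ gives a sum of nonnegative terms equal to a bounded Gaussian moment. A bounded monomial converges, so $\Psi$ and $\psi$ exist.

The limiting risk of $\sum_{u\le D}a_uF_u$ is
$$\sum_k\beta_k^2(1+1/\rho_k)-2a^T\psi_{[D]}+a^T\Psi_{[D]}a .$$
It is at least $\limsup\mathrm{mmse}_N$. By 1), its infimum over $a$ and $D$ is at most $\liminf\mathrm{mmse}_N$. Minimizing over $a$ gives (4). ■

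## Appendix D
## Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Use the coordinates of case (a), and let $\theta,\theta'$ be independent samples from $\pi$ given $Y$. Whp both satisfy the bounds of Lemma 1. In (11) we then have $\|Z_1+Z_2\|\le C\delta$, so
$$\|Z_1+Z_2\|_F^2\le\|Z_1+Z_2\|_F\|Z_1\|_F+C\delta\|Z_2\|_* .$$
This gives $\|Z_1+Z_2\|_F\le C\sqrt\delta\|X\|_F$.

Let $\mathcal K$ be the compression of $\mathcal I_{\tilde R_{11}}$ to $\mathcal T$. It depends only on $Y$, and its spectrum lies in $[c,C]$. Since $\|R-\tilde R_{11}\|\le2\delta$, (9) and (11) give
$$\|\xi(\theta')-\xi(\theta)-\alpha\mathcal K\Delta\|_F\le C\alpha\sqrt\delta\,\|\Delta\|_F .$$
Integration by parts under $\pi$ gives
$$\mathbb E\big[\langle\nabla\mathcal U_\chi(\theta')-\nabla\mathcal U_\chi(\theta),\mathcal K^{-1}\Delta\rangle\mid Y\big]=\tfrac2N\mathrm{Tr}\,\mathcal K^{-1}.$$
With (7), these imply
$$\tfrac2{N^2}\mathbb E\,\mathrm{Tr}\,\mathcal K^{-1}=\alpha\,(1+O(\sqrt\delta))\,\mathbb E|\Delta|^2+o(1).$$

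By (9), $\mathbb E|\Delta|^2=2(1+O(\delta))\,\mathrm{mmse}_N+o(1)$. Finally, $J_\theta$ maps $\mathcal T$ onto $\mathcal T_R$ and is within $C\delta$ of the inclusion map. Thus $\mathrm{Tr}\,\mathcal K^{-1}=\mathrm{Tr}(\mathcal I_R^\circ)^{-1}+O(\delta N^2)$ whp. The exceptional events are negligible because $\|(\mathcal I_R^\circ)^{-1}\|\le(1+b\|R\|)^2/\lambda$. Substituting $\delta=C_0/\sqrt\alpha$ proves the theorem. ■

*Proof of Theorem 3:* Take $\mathcal T=\mathcal S$, $\Phi=\mathrm{id}$ and $\mathcal C=\{R\in\mathcal S:\kappa_-I/2\preceq R\preceq2\kappa_+I\}$, so that (H1) holds. Let $S_j$ be the sample covariance of the observations made with codeword $j$, and let $\Sigma_j=P^{(j)H}RP^{(j)}+I$.

Set $\vartheta_j'=\alpha_j$ if $\alpha_j\le\ell_j$. Otherwise choose $\vartheta_j'\in(\vartheta_j,\alpha_j)$, close enough to $\vartheta_j$ that (5) still holds with $\vartheta'_j$. With its coefficients replaced by their limits, $\mathcal U$ is the sum of
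$$\sum_k\Big[\frac{\rho_k}{\beta_k}\mathrm{Tr}R_k-(\rho_k-1)\log\det R_k\Big]+\sum_j\vartheta'_j\log\det\Sigma_j\tag{12}$$
and of the terms
$$(\alpha_j-\vartheta_j')\log\det\Sigma_j+\alpha_j\mathrm{Tr}(\Sigma_j^{-1}S_j).\tag{13}$$

Since $\Lambda_t\preceq R^{-1}$, the Hessian of (12) in direction $X$ is at least
$$\Big(\min_k\rho_k-1-\sum_j\vartheta_j'\Big)\mathrm{Tr}(R^{-1}XR^{-1}X).$$
So (12) is strongly convex on $\mathcal C$. If $\alpha_j\le\ell_j$, the term (13) is convex.

If $\alpha_j>\ell_j$, then up to a constant (13) equals $\mathrm{Tr}f_j(H_j)$, where
$$H_j=S_j^{-1/2}\Sigma_jS_j^{-1/2},\qquad f_j(z)=(\alpha_j-\vartheta'_j)\log z+\alpha_j/z .$$
The function $f_j$ is convex up to $z_j=2\alpha_j/(\alpha_j-\vartheta_j')$. At the true $R$, the limit of the smallest Wishart eigenvalue [18] gives
$$\|H_j\|\to\frac{\alpha_j}{(\sqrt{\alpha_j}-\sqrt{\ell_j})^2}<z_j .$$
Replace $f_j$ beyond $z_j$ by its tangent line, and let $\xi$ be the gradient of the resulting strongly convex potential.

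Restrict to the data for which all $S_j$, and the inverses used above, are bounded. This event holds whp. Then $\xi$ is bounded and Lipschitz on $\mathcal C$, and the modification is whp inactive at the true $R$. This proves (H2) and (H3).

For (H4), identify $\mathbb C^{L^{(j)}}$ with the range of $B=P^{(j)}P^{(j)H}$ through the polar decomposition. Then $P^{(j)}$ becomes $B^{1/2}$, and $S_j$ becomes the average of $B^{-1/2}x_tx_t^HB^{-1/2}$ over the slots of codeword $j$. The nonzero spectrum of $B$ is bounded below, so these matrices are tame. Hence $\xi$ is built from products and continuous functions of tame matrices.

Lemma 3 gives conclusion 1). The other conclusions follow as in Appendix C, where the proof of 4) did not use (2). ■
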